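# Learning connectivity in a hidden network of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown graph has two terminals, and its other vertices have degree at most a constant $d$. Each of its $n$ edges is open independently with a fixed probability $p$. A learner sees the $n$ bits and whether the terminals are connected, but not the endpoints of any edge. We show that for $p\le 1/(d-1)$, every such connectivity function is learnable to accuracy $1-\epsilon$ in polynomial time from statistical queries, and hence by gradient descent on a purpose-built net. This includes all networks of degree three under the uniform distribution. For larger $p$ the same holds if the expected number of open paths from the terminals is polynomial, or if every edge has inverse-polynomial influence. The last case covers the crossing event of critical percolation on the square lattice, with the edges in unknown order. For that family we show that no space of dimension $\exp(n^c)$ captures more than an $n^{-c}$ fraction of the target.

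## 1. Introduction and definitions

Our starting point is a note by Bamas [4], which continues the work of Abbe and Sandon [3] on cross-predictability. The note leaves two goals open. One is to prove that gradient descent cannot learn connectivity. The other is a converse to its main positive result, which says that a family is learnable with constant accuracy when an efficiently computable subspace of polynomial dimension captures a constant fraction of it.

The first candidate in [4] hides a set of vertices and asks whether it induces a connected subgraph of an Erdős–Rényi graph. This hides too little. Edges not inside the set are uncorrelated with the label. The edges inside it all have the same covariance with the label, and by the Poincaré inequality these covariances add up to at least the variance of the label. So single edges reveal the set.

We therefore hide the whole graph and ask whether two terminals are connected. This function can be highly noise sensitive. We show that it is nevertheless learnable for large classes of graphs of bounded degree, and that it refutes the converse sought in [4].

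**1.1. Definition.** A *network* $G$ is a multigraph with edge set $[n]$ and two terminals $s\ne t$. It has *degree $d$* if every non-terminal vertex has degree at most $d$. The terminals may have any degree, so each of them can stand for a hidden set of vertices.

An input $x\in\{0,1\}^n$ is identified with its set of *open* edges, and $f(x)=f_G(x)=1$ if an open path joins $s$ to $t$. In the random input $X$, each edge is open independently with probability $p$. We put $\beta=\min(p,1-p)$.

An edge $e$ is *pivotal* if flipping it changes $f$, and its *influence* $I(e)$ is the probability of this event. An *arm* is a simple path that ends at a terminal and has no terminal in its interior.

**1.2. Definition.** A *statistical query* [12] of tolerance $\theta$ returns $\mathbb E\,\phi(X,f(X))$ up to an adversarial error $\theta$, for an efficiently computable $\phi$ with values in $[0,1]$. A class of networks is *learnable* if one algorithm, for every $G$ in the class and every $\epsilon>0$, outputs a circuit $h$ with
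$$\mathbb P(h(X)\ne f_G(X))\le\epsilon ,$$
using only statistical queries, with running time and inverse tolerance polynomial in $n/\epsilon$.

Abbe, Kamath, Malach, Sandon and Srebro [2] showed that any such algorithm can be simulated by polynomially many steps of gradient descent on a neural net of polynomial size, with gradients known only to inverse-polynomial precision. Their net is built from the algorithm and is not a standard architecture.

**Theorem 1.1.** *Fix $d\ge3$ and a rational $p\in(0,1)$.*

1. *If $p\le 1/(d-1)$, the class of all networks of degree $d$ is learnable. In particular, all networks of degree $3$ are learnable under the uniform distribution.*
2. *For every $p$ and every polynomial $K=K(n)$, the class of networks of degree $d$ that satisfy at least one of the following conditions is learnable:*
   - *(a) the expected number of open arms is at most $K$;*
   - *(b) every edge has influence at least $1/K$.*

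*Proof.* There are at most $n(d-1)^{\ell-1}$ arms of length $\ell$. So $p\le1/(d-1)$ implies (a) with $K=n^2$, and it suffices to prove part 2. We combine the results of Sections 2, 3 and 4.

After one query, we can either output the constant $1$ or assume that $\mathbb P(f=0)\ge\epsilon/2$. Let $\theta\le\epsilon$ be the tolerance that Theorem 3.1 needs for error $\epsilon/2$. Let $f_\gamma$ be the connectivity function obtained by deleting all edges of influence less than $\gamma$. For some $\gamma=(\epsilon/(nK))^{O(1)}$ we have
$$\mathbb P(f\ne f_\gamma)\le\theta/2 .$$
This is immediate under (b), and it follows from Theorem 4.1 under (a).

Theorem 2.1 finds a subnetwork $G_Y$ with $f_\gamma\le f_{G_Y}\le f$, in the form of its edge set $Y$ and the cycle space of $G_Y$ with its terminals merged. A query to $f$ of tolerance $\theta/2$ is a query to $f_{G_Y}$ of tolerance $\theta$. So Theorem 3.1 learns $f_{G_Y}$ to error $\epsilon/2$, and therefore $f$ to error $\epsilon$. □

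Now let $G_L$ be the grid $\{0,\dots,L+1\}\times\{0,\dots,L\}$, with its left column contracted to $s$ and its right column to $t$. Let $n$ be its number of edges and take $p=1/2$. Let $F$ be the function $2f_{G_L}-1$ with its inputs permuted uniformly at random. Write $\pi_E$ for the orthogonal projection on a space of functions $E$.

**Theorem 1.2.** *Under the uniform distribution, the class of all relabelings of the edges of $G_L$ is learnable. However, there is $c>0$ such that for large $L$, every space $E$ with $\dim E\le\exp(n^c)$ satisfies*
$$\mathbb E_F\big(\|\pi_E(F)\|^2\big)\le n^{-c}.$$

The proof is in Section 5.

**1.3. Earlier work.** Raghavan and Schach [14] learn arbitrary networks with membership queries. From random examples, Schapire [15] learns read-once formulas under product distributions, and the monotone ones are the series-parallel networks. We know of no earlier polynomial-time algorithm from random examples for the classes in Theorem 1.1. The algorithm for general monotone functions [7] takes time $\exp(\tilde O(\sqrt n))$ for constant error. Monotonicity alone is not enough, since even monotone DNF cannot be learned efficiently from statistical queries under the uniform distribution [10].

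That gradient descent can beat every subspace of polynomial dimension was known from examples designed for the purpose [13]. Theorem 1.2 gives a stretched-exponential gap for a classical monotone function of uniform bits.

The results that we use as black boxes are stated in the Appendix.

## 2. Recovering the cuts

Let $G/st$ be the graph in which $s$ and $t$ are merged into one vertex $z$. In this section, $u\leftrightarrow v$ means that an open path joins $u$ to $v$ in $G/st$. For a vertex set $U$, the cut $\partial U$ is the set of edges with exactly one end in $U$.

We view edge sets as vectors over $\mathbb F_2$. The *cycle space* consists of the edge sets in which all degrees are even. It is the orthogonal complement of the space of cuts. For $Y\subseteq[n]$, we write $G_Y$ for the subnetwork with edge set $Y$.

**Theorem 2.1.** *Fix $d$ and $p$. For every network $G$ of degree $d$ and every $\gamma\in(0,1]$, one can find a set $Y$ with*
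$$\{e: I(e)\ge\gamma\}\subseteq Y\subseteq\{e:I(e)\ge\gamma/2\},$$
*together with the cycle space of $G_Y/st$. The algorithm uses statistical queries, with time and inverse tolerance polynomial in $n/\gamma$.*

Let $\mathbb P_A$ be the law of $X$ given that all edges of $A$ are closed, and put
$$\Delta(A)=\max_{e\in A}\mathbb P_A(e\text{ is pivotal}).$$
Each term is a difference of two conditional probabilities of $f=1$ given $X_A$. So $\Delta(A)$ can be estimated when $|A|\le d$. Note that $\Delta(\{e\})=I(e)$.

Both ends of a pivotal edge are joined to $z$ without using that edge. Hence $\Delta(A)=0$ whenever $A$ is a cut of $G/st$. We need a quantitative converse.

**Claim 2.2.** *Let $|A|\le d$. Suppose that some edge of $A$ has influence at least $\alpha$, and that $\mathbb P_A(y\leftrightarrow z)\ge a$ for every endpoint $y$ of an edge of $A$. Then*
$$\Delta(A)\ge\frac\alpha d\Big(\frac{ap}{n+1}\Big)^{2d}.$$

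*Proof.* We work under $\mathbb P_A$. Let $\mathcal B$ be the event that $f(X)=0$ and $f(X\cup A)=1$. By monotonicity, $\mathbb P_A(\mathcal B)\ge\alpha$.

Condition on the open clusters of $s$ and $t$, suppose that they are distinct, and let $V$ be the union of their vertex sets. Call an edge *fresh* if it is not in $A$ and has no end in $V$. The fresh edges are still independent, and $\mathcal B$ is increasing in them.

For an endpoint $y\notin V$, let $\mathcal A_y$ be the event that open fresh edges join $y$ to a vertex that has an edge to $V$ outside $A$. Any open path from $y$ to $z$, stopped when it first meets $V$, is a witness for $\mathcal A_y$. So the conditional probability of $\mathcal A_y$ is at least $a$. By Harris's inequality, $\mathcal B$ and all the $\mathcal A_y$ hold together with overall probability at least $\alpha a^{2d}$.

On this event, take each cluster outside $V$ that contains an endpoint of $A$, and open exactly one edge, not in $A$, from that cluster to $V$. Each such cluster is attached to just one terminal, so $f$ remains $0$. Now every endpoint of $A$ lies in the cluster of $s$ or in that of $t$, and opening $A$ joins the two clusters. So some edge of $A$ is pivotal.

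This modification opens at most $2d$ edges. It is therefore at most $(n+1)^{2d}$-to-one, and it multiplies the probability of a configuration by at least $p^{2d}$. A union bound over $A$ finishes the proof. □

We can now describe the algorithm. It obtains $Y$ by estimating the influences. It then puts
$$\tau_0=\frac{\beta\gamma}{8d(n+1)},\qquad \tau_{i+1}=\tau_i^{40d^2},$$
and estimates $\Delta(A)$ within $\tau_{3d+2}/2$ for all $1\le |A|\le d$. It *accepts* a set $A$ with $2\le|A|\le d$ if, for some $1\le i\le3d+1$:

- the estimate for $A$ is at most $\tau_{i+1}$, and
- the estimate for every nonempty proper subset of $A$ is at least $\tau_i$.

An accepted set need not be a cut of $G/st$. It becomes one when restricted to $Y$.

**Claim 2.3.** *If $A$ is accepted, then $A\cap Y$ is a cut of $G_Y/st$.*

*Proof.* Put $\alpha=\tau_i/2\le\gamma/2$. We have $\Delta(A)\le2\tau_{i+1}$, and $\Delta(A')\ge\alpha$ for every nonempty proper subset $A'$. In particular, every edge of $A\cup Y$ has influence at least $\alpha$.

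Call $z$ and the endpoints of $A$ *marked*. Define
$$a(v)=\mathbb P_A(v\leftrightarrow z),\qquad \kappa=\frac{\alpha}{2d+1},\qquad\lambda=p\kappa^2\ge\tau_i^5 .$$
There is $1\le j\le 2d+1$ such that no marked vertex $y$ has $a(y)\in[\lambda^{j+1},\lambda^j)$. Let $U=\{v:a(v)<\kappa\lambda^j\}$.

We first show that $\partial U\cap Y\subseteq A$. Let $v$ be an end of an edge of $Y$, so that $\mathbb P(v\leftrightarrow z)\ge\alpha$. A path from $v$ to $z$ meets a marked vertex before it uses any edge of $A$. So $\mathbb P_A(v\leftrightarrow y)\ge\kappa$ for some marked $y$, and Harris's inequality gives
$$\kappa\, a(y)\le a(v)\le a(y)/\kappa .$$
Thus either $a(v)\ge\kappa\lambda^j$ or $a(v)<p\kappa\lambda^j$. On the other hand, $a(w)\ge p\,a(v)$ for every edge $vw\notin A$. So no edge of $Y\setminus A$ lies in $\partial U$.

Next, some marked vertex lies in $U$. Otherwise Claim 2.2 applies with $a=\lambda^{2d+1}$ and gives $\Delta(A)\ge\tau_i^{20d^2+12d+2}>2\tau_{i+1}$.

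Finally, let $A'=A\cap\partial U$ and let $y\in U$ be marked. A path from $y$ to $z$ that avoids $A'$ contains a segment that avoids $A$ and joins a marked $y_1\in U$ to a marked $y_2\notin U$. By Harris's inequality, $\mathbb P_A(y_1\leftrightarrow y_2)\le a(y_1)/a(y_2)<\lambda$. Hence
$$\mathbb P_{A'}(y\leftrightarrow z)\le(2d+1)^2\lambda<\alpha .$$
Since $\mathbb P(y\leftrightarrow z)\ge\alpha$, the set $A'$ is nonempty. Each of its edges has a marked end in $U$, so $\Delta(A')<\alpha$. This forces $A'=A$, and therefore $A\cap Y=\partial U\cap Y$. □

**Claim 2.4.** *Let $u$ be a non-terminal vertex and $B=\partial\{u\}$. If $B\cap Y\neq\emptyset$, then some accepted set $A$ satisfies $A\cap Y=B\cap Y$.*

*Proof.* There is $i\in\{1,4,\dots,3d+1\}$ such that no edge of $B$ has influence in $[\tau_{i+2},\tau_{i-1})$. Let $A$ be the set of edges of $B$ with influence at least $\tau_{i-1}$. Then $A\cap Y=B\cap Y$.

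Suppose that $e\in A$ is pivotal while $A$ is closed. Opening $e$ creates an $s$–$t$ path, which uses one other edge $g$ at $u$, and $g\in B\setminus A$. If we now close $B\setminus\{e,g\}$, then $g$ is pivotal. Every pattern on $B$ has probability at least $\beta^d$, so
$$\Delta(A)\le d\beta^{-d}\tau_{i+2}\le\tau_{i+1}/2 .$$
In particular $|A|\ge2$.

Let $A'$ be a nonempty proper subset of $A$. When an edge $uv\in A$ is pivotal, $v$ is joined to $z$ without passing through $u$. So $\mathbb P_{A'}(v\leftrightarrow z)\ge\tau_{i-1}$. Using an edge of $A\setminus A'$, we also get $\mathbb P_{A'}(u\leftrightarrow z)\ge p\tau_{i-1}$. By Claim 2.2, $\Delta(A')\ge\tau_{i-1}^{6d+2}\ge2\tau_i$. So $A$ is accepted. □

The sets $\partial\{u\}\cap Y$, for non-terminal $u$, span the cuts of $G_Y/st$. By the last two claims, the sets $A\cap Y$ with $A$ accepted span exactly the same space. Taking the orthogonal complement proves Theorem 2.1. □

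## 3. Separating the two terminals

The cycle space of $G/st$ does not determine $f$, because it does not distinguish a path from $s$ to $t$ from a path that returns to $s$. We now learn this distinction. No assumption on degrees or influences is needed. The network $G_Y$ has no loops, since loops have influence zero.

**Theorem 3.1.** *Let $G$ be a loopless network with at most $n$ edges. Given the cycle space $Z$ of $G/st$, one can learn $f_G$ to error $\epsilon$ from statistical queries, with time and inverse tolerance polynomial in $n/\epsilon$.*

We first compute a graph $H$ with cycle space $Z$ (Theorem 6.3). It may be quite different from $G/st$, and it does not show where $z$ is. The next claim limits the difference.

**Claim 3.2.** *There is a network $G'$, with $f_{G'}=f_G$ and with $Z$ as the cycle space of $G'/st$, that has the following property. Every circuit of $G'/st$ can be traversed, starting from $z$ if it contains $z$, so that each initial segment has at most $10$ vertices of odd degree in $H$.*

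*Proof.* The graphs $G/st$ and $H$ have the same blocks as edge sets, and we treat each block separately. We replace each block that does not contain $z$ by a disjoint copy of the corresponding block of $H$. Blocks with at most two edges need no argument.

For any other block, take the tree of nodes from Theorem 6.3. In each node $N$ that contains $z$, make two changes.

- For each virtual edge of $N$ that is not incident with $z$, replace the part of the graph behind it by the corresponding part of $H$. We call this part *copied*.
- If $N$ is a circuit, keep its two edges at $z$ in place, and arrange its other edges in the cyclic order that they have in $H$.

Neither the cycle space nor the set of edges at $z$ changes. Split $z$ into $s$ and $t$ as in $G$, and call the result $G'$. We have $f(x)=1$ exactly when $x$ contains an element of $Z$ with an odd number of edges at $s$. So $f_{G'}=f_G$.

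Take a circuit through $z$ and an initial segment of it. The last edge of the segment lies in a node $N$ containing $z$, or in a copied part attached to such a node. The circuit induces a circuit of $N$ through $z$. So the segment consists of complete traversals of the first few edges of that induced circuit, followed by at most one path inside a copied part.

In $H$, the path inside the copied part has two odd vertices. Each complete traversal has as its odd vertices the two ends of its edge in the version of $N$ that appears in $H$. If $N$ is not a circuit, the two versions of $N$ are the same, and these edges form a path. If $N$ is a circuit, these edges form at most four arcs. Altogether there are at most $10$ odd vertices.

A circuit that avoids $z$ either lies in a copied part or block, where the claim is clear, or induces a circuit of a node $N$ containing $z$ and uses only real edges of $N$ and copied parts. In the second case we start at a vertex of $N$ and use the same count. □

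*Proof of Theorem 3.1.* We maintain a subspace $W\subseteq Z$ whose elements all have an even number of edges at $s$, starting from $W=0$. The hypothesis is
$$h(x)=1\iff x\text{ contains an element of }Z\setminus W .$$
It can be evaluated by Gaussian elimination, and $h\ge f$. With labeled examples we could take for $W$ the span of the cycles seen in negative examples, as in the closure algorithm of [19]. Our task is to find enough of these cycles with statistical queries.

A *class* is a coset of $W$ in the space of all edge sets. All members of a class $a$ have the same set of odd vertices in $H$, which we denote by $\mathrm{odd}(a)$. Put
$$q(a)=\mathbb P\big(f(X)=0\text{ and }X\text{ contains a member of }a\big).$$
Let $\eta=\epsilon/(8n^2)$. We estimate values of $q$ with tolerance $\eta^2/400$.

Starting from $\mathcal L=\{0\}$, the algorithm examines $a+e$ for every $a\in\mathcal L$ and every edge $e$.

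1. It adds $a+e$ to $\mathcal L$ if $|\mathrm{odd}(a+e)|\le10$ and the estimate of $q(a+e)$ is at least $\eta/2$.
2. After each addition it checks all distinct $a,b\in\mathcal L$ with $\mathrm{odd}(a)=\mathrm{odd}(b)$. If the estimate of $q(a+b)$ is at least $\eta^2/200$, it enlarges $W$ by $a+b$ and restarts.

It stops when nothing is left to examine.

At a restart we have $a+b\subseteq Z$ and $q(a+b)>0$. An element of $Z$ contained in a negative example has an even number of edges at $s$. So the invariant on $W$ is preserved, and there are at most $n$ restarts.

Between restarts, every nonzero $a\in\mathcal L$ has $q(a)\ge\eta/3$. Distinct classes in $\mathcal L$ with the same odd vertices satisfy
$$q(a+b)<\eta^2/100. \tag{1}$$
The events that define $q(a)$ and $q(b)$ together imply the event that defines $q(a+b)$. By inclusion–exclusion, at most $10/\eta$ nonzero classes of $\mathcal L$ can therefore share a set of odd vertices. So the running time is polynomial.

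It remains to bound the final error. We work in $G'$, and we may assume that $\mathbb P(f=0)\ge\eta$. Let $\mathcal E(u,v,a)$ be the event that $f=0$ and some open trail from $u$ to $v$ in $G'$ belongs to the class $a$. Call $(u,v,a)$ *frequent* if $a\in\mathcal L$ and this event has probability at least $\eta$.

Each pair $(u,v)$ has at most two frequent classes. To see this, note that when $f=0$, either $\{s,u\}$ is not joined to $t$, or $\{t,u\}$ is not joined to $s$. Among three frequent classes, there would be two, $a$ and $b$, whose events each have probability at least $\eta/2$ jointly with the same alternative. Theorem 6.2 would give $q(a+b)\ge\eta^2/4$. But $a+b\subseteq Z$, so $\mathrm{odd}(a)=\mathrm{odd}(b)$, and this contradicts (1).

Now suppose that $h(x)=1$ and $f(x)=0$. Then $x$ contains a circuit of $G'/st$ that is not in $W$, and this is also a circuit of $G'$. Traverse it from a vertex $u$ as in Claim 3.2. Let $(u,v_j,a_j)$ describe its first $j$ edges.

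The triple $(u,u,0)$ is frequent. The final triple is not, because (1) with $b=0$ shows that $\mathcal L$ contains no nonzero class without odd vertices. Consider the first triple $(u,v_j,a_j)$ that is not frequent. Its event has probability less than $\eta$, since otherwise step 1 would have put $a_j$ in $\mathcal L$.

This triple is determined by $u$, a directed edge, and one of at most two frequent classes. So every error lies in one of at most $2n\cdot 2n\cdot2$ fixed events, each of probability less than $\eta$. The total error is at most $8n^2\eta=\epsilon$. □

## 4. Removing the edges of small influence

Edges of small influence can matter collectively. For instance, a well-connected region acts as a wire although none of its inner edges is likely to be pivotal. We show that this cannot happen when there are few open arms.

**Theorem 4.1.** *Fix $d$ and $p$. There is a constant $C$ with the following property. Let $G$ be a network of degree $d$ whose expected number of open arms is at most $K$, where $K\ge1$. Let $0<\delta\le1/2$ and suppose that $\mathbb P(f=0)\ge\delta$. Then $\mathbb P(f\ne f_\gamma)\le3\delta$ for every $\gamma\le(\delta/K)^C/n$.*

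The *backbone* of a configuration is the union of its open simple $s$–$t$ paths. A *junction* is a non-terminal vertex of degree at least $3$ in the backbone. We first find a path with few junctions. We then show that such a path has a fair chance of being the only open path, which makes all its edges influential.

**Claim 4.2.** *If $f(x)=1$ and $x$ has at most $N$ open arms, then some open $s$–$t$ path contains at most $2(d+1)\log_2N$ junctions.*

*Proof.* We work inside the backbone. From a non-terminal vertex $v_0$, build an arm $Q=(v_0,v_1,\dots)$ greedily. At each step, take the edge that leaves the smallest positive number of completions to an arm. Call $v_i$ a *fork* if at least two edges had completions at that step. Each fork at least halves the number of completions, so there are at most $\log_2N$ forks.

Let $v_i$ be a junction that is not a fork. It has a backbone edge outside $Q$, and this edge lies on a simple $s$–$t$ path. Follow that path from $v_i$ through this edge until it first meets $Q$ or a terminal. Since $v_i$ is not a fork, the detour ends at some $v_j$ with $j<i$. Reversing the detour shows that $v_j$ is a fork.

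The detours of two such junctions $v_i$ and $v_{i'}$, with $i<i'$, cannot arrive at $v_j$ by the same edge. If they did, they would share a vertex outside $Q$, and $v_i$ would be a fork. So $Q$ contains at most $(d+1)\log_2N$ junctions.

Label each backbone vertex by the terminal at which its greedy arm ends, and label each terminal by itself. Some backbone edge has ends with different labels. This edge and the greedy arms of its ends contain the required path. □

Fix a simple $s$–$t$ path $Q$. Let $\mathbb P^Q$ be the law of $X$ given that $Q$ is open, and let $J$ be the set of junctions on $Q$. The next proof follows the standard way of deriving concentration for subadditive functions from Talagrand's inequality [16].

**Claim 4.3.** *If $\mathbb E^Q\,2^{-|J|}\ge2\xi>0$, then $\mathbb P^Q(J=\emptyset)\ge\xi^{C_1}$, where $C_1=4+8d\log_2(1/\beta)$.*

*Proof.* For a set $R$ of interior vertices of $Q$, let $\varphi(R)=\mathbb P^Q(J\cap R=\emptyset)$. These events are decreasing, so Harris's inequality gives
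$$\varphi(R\cup R')\ge\varphi(R)\varphi(R').$$
Closing the edges at $v$ that are not in $Q$ shows that $\varphi(\{v\})\ge\beta^d$.

For a uniformly random $R$ we have $\mathbb E_R\,\varphi(R)=\mathbb E^Q\,2^{-|J|}\ge2\xi$. So the family $\mathcal R=\{R:\varphi(R)\ge\xi\}$ has measure at least $\xi$.

Put $\ell=4\log_2(1/\xi)$, and note that $\xi\le 1/2$. By Theorem 6.4, all but a fraction $\xi^2\le1/4$ of the sets $R$ are covered by two members of $\mathcal R$ and at most $\ell$ further vertices. Some set and its complement both have this property. So four members of $\mathcal R$ and at most $2\ell$ vertices cover the interior of $Q$, and
$$\mathbb P^Q(J=\emptyset)\ge\xi^4\beta^{2d\ell}=\xi^{C_1}. \qquad\square$$

*Proof of Theorem 4.1.* Put $k=2(d+1)\log_2(K/\delta)$ and $\xi=\frac12(\delta/K)^{2d+3}$. Call $Q$ *good* if $\mathbb P^Q(|J|\le k)\ge\delta/K$. Claim 4.3 applies to every good path.

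Under $\mathbb P^Q$, the event that no open $s$–$t$ path avoids the edges of $Q$ is decreasing and has probability at least $\delta$. Together with $J=\emptyset$, it makes $Q$ the only open simple $s$–$t$ path. By Harris's inequality, a good path $Q$ is thus the only such path with probability at least $p^{|Q|}\delta\xi^{C_1}$. These events are disjoint for different $Q$, and on each of them all edges of $Q$ are pivotal. Hence, for every edge $e$,
$$\sum_{Q\text{ good},\ Q\ni e}p^{|Q|}\le\frac{I(e)}{\delta\,\xi^{C_1}}. \tag{2}$$

Suppose that $f\ne f_\gamma$. Then an open $s$–$t$ path exists, and each one contains an edge of influence less than $\gamma$. By Claim 4.2, one of the following events occurs.

- There are more than $K/\delta$ open arms. By Markov's inequality this has probability at most $\delta$.
- Some path that is not good is open and has at most $k$ junctions. This has probability at most $(\delta/K)\sum_Qp^{|Q|}\le\delta$.
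- Some good path through an edge of influence less than $\gamma$ is open. By (2), this has probability at most $n\gamma/(\delta\xi^{C_1})$, which is at most $\delta$ when $C$ is large enough.

Adding the three bounds proves the theorem. □

## 5. A lower bound for subspaces

In this section we prove Theorem 1.2. The network $G_L$ has degree $4$. So its relabelings are learnable by Theorem 1.1 and the following standard estimate.

**Claim 5.1.** *At $p=1/2$, every edge of $G_L$ has influence at least $L^{-O(1)}$.*

*Proof.* An edge $e$ is pivotal if there are four paths: open paths from its two ends to the left and right sides, and dual paths, crossing only closed edges, from its two faces to the top and the bottom.

Cut the plane along the two diagonals through the midpoint of $e$. We require the edges used or crossed by each path to have their midpoints in the corresponding open quarter. If $e$ is vertical, we also give each path a first step among the four horizontal edges that meet $e$. The left, right, top and bottom paths receive the upper left, lower right, upper right and lower left edge respectively. The four events depend on disjoint sets of edges, so they are independent.

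In each quarter one admissible path is straight, and on one side of it the grid has width at least $L/2-1$. Prescribe a constant number of first steps of the straight path. Continue on that side, inside the quarter, with a chain of $O(\log L)$ overlapping rectangles of bounded aspect ratio and geometrically growing size. By Theorem 6.5(1) and Harris's inequality, each of the four paths exists with probability $L^{-O(1)}$. □

Let $g=2f_{G_L}-1$. By self-duality $\mathbb E g=0$. By Theorem 6.5(2), there is $\delta=n^{-\Omega(1)}$ such that $\sum_{|S|=j}\hat g(S)^2\le j\delta$ for all $j$. We turn this into sensitivity to permutations, in the spirit of [6].

Put $\rho=\delta^{1/4}$, and let $R\subseteq[n]$ contain each coordinate independently with probability $\rho$. Let $\Pi_R$ be the orthogonal projection that averages a function over all permutations of $R$, and let $T=\mathbb E_R\,\Pi_R$.

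**Claim 5.2.** $\langle g,Tg\rangle\le9\sqrt\delta$.

*Proof.* Condition on $R$ and on the bits outside $R$. Let $M$ be the number of open edges in $R$. Then $\Pi_Rg=\psi(M)$, where $\psi$ is nondecreasing with values in $[-1,1]$, and $\langle g,Tg\rangle=\mathbb E\,\psi(M)^2$. The square of the conditional mean of $\psi(M)$ contributes
$$\sum_S(1-\rho)^{|S|}\hat g(S)^2\le\delta/\rho^2=\sqrt\delta .$$

For the conditional variance we may assume that $R\neq\emptyset$. Put $\zeta=(2M-|R|)/\sqrt{|R|}$. For every $1\le j\le|R|$, the symmetry of $\zeta$ gives
$$\mathbb E(\zeta\mid M\ge j)-\mathbb E(\zeta\mid M<j)\ge\tfrac12\mathbb E|\zeta|\ge\tfrac14 .$$
Hence $\mathrm{Var}(\mathbf 1_{M\ge j})\le4\,\mathrm{Cov}(\mathbf 1_{M\ge j},\zeta)$.

Up to an additive constant, $\psi$ is a nonnegative combination of these indicators, with total weight at most $2$. By Cauchy–Schwarz, $\mathrm{Var}\,\psi(M)\le8\,\mathrm{Cov}(\psi(M),\zeta)$. Averaged over the bits outside $R$, this covariance equals $|R|^{-1/2}\sum_{i\in R}\hat g(\{i\})$, which is at most $\sqrt\delta$. □

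*Proof of Theorem 1.2.* We finish with Schur orthogonality, as in [1]. Under the symmetric group, the space of functions on $\{0,1\}^n$ is the orthogonal sum of isotypic components $V_i$, for $0\le i\le n/2$ (see [9]). The component $V_i$ is spanned by the functions
$$\omega(|x|)\prod_{j\le i}(x_{a_j}-x_{b_j}),$$
where the $2i$ indices are distinct and $\omega$ is arbitrary. Its irreducible representation has dimension $\binom ni-\binom n{i-1}\ge2^i/n$.

The operator $T$ is a conjugation-invariant average of permutations, so it acts on $V_i$ as a scalar. Each $\Pi_R$ is positive semidefinite, and it fixes a spanning function of $V_i$ whenever $R$ avoids its $2i$ indices. So the scalar is at least $(1-\rho)^{2i}$. For large $n$ and $i\le k=\lfloor1/\rho\rfloor$, this is at least $1/16$.

Write $g=g_0+g_1$, where $g_0$ is the part of $g$ in $V_0\oplus\dots\oplus V_k$. Claim 5.2 gives $\|g_0\|^2\le144\sqrt\delta$. For a uniform permutation $\sigma$ and any unit vector $w$, Schur orthogonality gives $\mathbb E_\sigma\langle g_1\circ\sigma,w\rangle^2\le n2^{-k}$. Summing over an orthonormal basis of $E$, we obtain
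$$\mathbb E_F\big(\|\pi_E(F)\|^2\big)\le288\sqrt\delta+2n2^{-k}\dim E .$$
Since $\delta=n^{-\Omega(1)}$ and $k=n^{\Omega(1)}$, the theorem follows. □

**Questions and remarks.** We do not prove that all networks are learnable. When $p>1/(d-1)$, Theorem 2.1 still recovers the cycle space of the influential part of every network of degree $d$. But well-connected regions can then act as vertices of large degree, and we do not know how to find them. Is every network learnable under the uniform distribution, even in quasi-polynomial time?

The exponent in our running time is $d^{O(d)}$. Can it be made independent of $d$? We also do not know whether a standard architecture with random initialization learns the crossing function of Theorem 1.2.

## 6. Appendix

**Theorem 6.1** (Harris; see [11]). *Under a product measure, two increasing events are positively correlated, and so are two decreasing events.*

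**Theorem 6.2** ([5], Theorem 1.2 and the first remark after it). *Let $S$ be a set of vertices, let $t\notin S$, and let $\mathcal D$ be the event that no open path joins $S$ to $t$. Let $\mathcal A$ and $\mathcal B$ be increasing events determined by the set of open edges reachable from $S$. Then $\mathcal A$ and $\mathcal B$ are positively correlated given $\mathcal D$. In particular,*
$$\mathbb P(\mathcal A\cap\mathcal B\cap\mathcal D)\ge\mathbb P(\mathcal A\cap\mathcal D)\,\mathbb P(\mathcal B\cap\mathcal D).$$

**Theorem 6.3** ([8], [20], [21]).

1. *Given the cycle space of a graph, a graph with that cycle space can be found in polynomial time.*
2. *A loopless 2-connected graph with at least three edges is built from a tree of graphs, called nodes. Each node is 3-connected, a circuit, or a bundle of parallel edges. Adjacent nodes share one virtual edge; they are glued along it, and it is then deleted.*
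3. *Every graph without isolated vertices that has the same cycle space is built from the same tree, by reordering the edges within circuit nodes and choosing the orientation of each gluing.*

**Theorem 6.4** ([18], Theorem 3.1.1). *Let $\mathcal R\subseteq\{0,1\}^m$ have uniform measure $\mu>0$. For $y\in\{0,1\}^m$, put*
$$D(y)=\min_{a,b\in\mathcal R}\big|\{i:y_i\notin\{a_i,b_i\}\}\big| .$$
*Then for uniform $y$ we have $\mathbb P(D(y)\ge\ell)\le2^{-\ell}\mu^{-2}$.*

**Theorem 6.5.** *Consider bond percolation on the square lattice at $p=1/2$.*

1. *(Russo, Seymour and Welsh; see [11].) A rectangle of bounded aspect ratio has an open crossing in a given direction with probability bounded away from $0$. The same holds for dual crossings.*
2. *([17].) There is $c>0$ such that for large $L$, the function $g=2f_{G_L}-1$ satisfies $\sum_{|S|=j}\hat g(S)^2\le jL^{-c}$ for all $j\ge1$.*
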